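# Recycling Alpha-Wealth Can Destroy Error Control in Online Conformal Testing: A Sharp Threshold in the Spending Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2025) strengthen alpha-investing by recycling the test level of every hypothesis that feedback shows to be non-null. They leave open whether the resulting rules, LF and SF, remain valid on online conformal $p$-values. We settle this question for LF, and for SF at the default exponent. We assume a fixed score, i.i.d. continuous null scores, full and instant feedback, initial wealth below the target level $\alpha$, and spending sequences $\gamma_j\propto j^{-\beta}$.

For $1<\beta\le2$, which includes the default $\beta=1.6$, and for every initial calibration size $n$, there is a data stream on which the false discovery proportion of both rules tends to one almost surely. For $\beta>2$, the false discovery rate (FDR) and marginal FDR (mFDR) of LF are at most $\alpha+o(1)$ as $n\to\infty$, uniformly over streams and times. If also $\alpha<1/2$, the worst-case excess mFDR of LF is $n^{-\min\{1/2,(\beta-2)/(\beta-1)\}}$ up to logarithmic factors. The failure is caused by recycling, since LORD++ is asymptotically valid for every $\beta>1$.

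## 1 Introduction

In online conformal selection, units such as patients or job candidates arrive one at a time. Each is selected or passed over before its label is known. Write $\theta_t=0$ if unit $t$ is null, $\theta_t=1$ otherwise, and $\delta_t=1$ if it is selected, that is, rejected. With $R(t)=\sum_{j\le t}\delta_j$ and $V(t)=\sum_{j\le t}\delta_j(1-\theta_j)$, the usual error measures are
$$
\mathrm{FDP}(t)=\frac{V(t)}{1\vee R(t)},\qquad \mathrm{FDR}(t)=\mathbb E\,\mathrm{FDP}(t),\qquad \mathrm{mFDR}(t)=\frac{\mathbb E V(t)}{\mathbb E[1\vee R(t)]}.
$$

When $\theta_t$ is revealed after each decision, Lu et al. (2025) use it in two ways. A confirmed null joins the calibration set, which makes the null conformal $p$-values exactly independent and uniform. A confirmed non-null returns its test level to the budget, which gives the rules LF and SF.

These rules perform well in their experiments, but their conformal guarantees cover only "safe" variants that earn nothing from true discoveries. The difficulty is that non-null $p$-values carry information about the calibration set. Their Section 4.2 leaves the following question open: *are LF and SF valid on online conformal $p$-values?*

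The answer depends on whether the spending sequence has a finite mean. Recycled wealth moves along the stream as a renewal process that is stopped at nulls. If the mean is infinite, the process spreads a reward so thinly that almost all of it can be spent at levels comparable to the resolution of the calibration set. At those levels a conformal $p$-value can be far from uniform given the past.

### 1.1 Our contributions

Throughout, null scores are i.i.d. and continuous, $\gamma_j\propto j^{-\beta}$, and the initial wealth satisfies $0<s_0<\alpha$.

- **Complete failure for $1<\beta\le2$.** For every $\alpha$ and $n$ there is a stream on which LF and SF have $\mathrm{FDP}(t)\to1$ almost surely (Theorem 1). Neither a smaller nominal level nor a larger calibration set gives a guarantee that holds over all streams and times.
- **Validity for $\beta>2$.** LF controls FDR and mFDR up to an error that is polynomially small in $n$ (Theorem 2). The same holds for every $\beta>1$ if wealth is not recycled, or if spending is paused at non-nulls.
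- **The optimal rate.** For $\beta>2$ and $\alpha<1/2$, our mFDR bound for LF is attained up to logarithmic factors (Theorem 3). Exact control therefore fails above the threshold too.

The counterexample in Theorem 1 is extremely long, and nulls become rare in it. It limits what can be proved and does not contradict the simulations of Lu et al. With independent observations and null probabilities bounded away from zero, we show that LF controls the mFDR asymptotically for every $\beta>1$ (Proposition 1).

### 1.2 Related works

**Online multiple testing.** Alpha-investing (Foster and Stine, 2008) led to LORD (Javanmard and Montanari, 2018), LORD++ (Ramdas et al., 2017) and SAFFRON (Ramdas et al., 2018). Their extensions to dependent data (Zrnic et al., 2021; Fisher, 2021) require each null $p$-value to be super-uniform given the information that sets its level. That condition can fail here. Humbert et al. (2025) use feedback to bound the FDP on every path, with a different algorithm and a remainder that shrinks as discoveries accumulate.

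**Conformal $p$-values.** The independence of online conformal $p$-values goes back to Vovk et al. (2003). Bates et al. (2023) study validity given the calibration set, Gazin et al. (2024) describe the joint law of conformal ranks, and Hultberg et al. (2026) obtain iterated-logarithm corrections for growing calibration sets.

The closest lower bound we know is due to Lim (2026). It concerns the offline Benjamini–Hochberg procedure with weighted conformal $p$-values, where non-null "decoys" placed at a threshold produce an excess of order $n^{-1/2}$. The gate in our Theorem 3 works on the same principle. Theorem 1 instead exploits the large gaps that recur below the sample minimum (Robbins and Siegmund, 1972). What we add is the renewal description of recycling, and the threshold and rates that follow from it.

### 1.3 Organization of the paper

Section 2 describes the setting and the renewal representation. Section 3 states the counterexample, and Section 4 gives the upper bounds and the matching lower bound. Section 5 concludes. The remaining proofs are in Appendix A.

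## 2 Recycling as a Renewal Process

### 2.1 Recap: online conformal testing with feedback

Unit $t$ has a score $X_t$, and small scores are evidence against the null. The calibration set starts with $n$ null scores, and each null test score is added after its decision. If it holds $N_t$ scores at time $t$, then
$$
p_t=\frac{\#\{\text{calibration scores below }X_t\}+\xi_t}{N_t+1},\qquad \delta_t=\mathbb I\{p_t\le\alpha_t\},
$$
where the $\xi_t$ are i.i.d. $\mathrm{Unif}(0,1)$ and independent of the scores.

**Definition 1 (Stream).** A stream consists of deterministic labels $\theta_t$ and deterministic non-null scores in $[0,1]$. All null scores, including the $n$ initial ones, are i.i.d. $\mathrm{Unif}(0,1)$.

Every stream satisfies the exchangeability condition of Lu et al. (2025, Assumption 1). Conversely, upper bounds that hold for all streams extend to any model in which the null scores are i.i.d. and continuous given the labels and the non-null scores. This follows by conditioning and the probability integral transform.

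Fix $0<s_0<\alpha<1$, $\lambda\in(0,1)$, and $\gamma_j=j^{-\beta}/\zeta(\beta)$ with $\beta>1$. Define the rewards
$$
r_0=s_0,\qquad r_j=\delta_j\big(\alpha-s_0\,\mathbb I\{R(j-1)=0\}\big)\quad(j\ge1).
$$
Then $\sum_{j\le t}r_j\le\alpha(1\vee R(t))$, with equality when $R(t)\ge1$. We call a time $j$ with $r_j>0$ a *deposit*.

Put $c(j,t)=1+\#\{j<i<t:p_i>\lambda\}$ and $c_0(j,t)=1+\#\{j<i<t:\theta_i=0\}$. With sums over $0\le j<t$ and $\theta_0\alpha_0=0$, the four rules we study are
$$
\begin{aligned}
\text{LORD++:}\quad&\alpha_t=\textstyle\sum_j r_j\gamma_{t-j},\\
\text{LF:}\quad&\alpha_t=\textstyle\sum_j (r_j+\theta_j\alpha_j)\gamma_{t-j},\\
\text{SF:}\quad&\alpha_t=\min\Big\{\lambda,\ \textstyle\sum_j\big((1-\lambda)r_j+\theta_j\alpha_j\mathbb I\{p_j>\lambda\}\big)\gamma_{c(j,t)}\Big\},\\
\text{LP:}\quad&\alpha_t=\textstyle\sum_j r_j\gamma_{c_0(j,t)}.
\end{aligned}
$$
LP is our name for LORD++ with its clock paused at non-nulls. Lu et al. consider this rule in their Appendix B.1 and set it aside on grounds of power.

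### 2.2 The renewal representation

Let $J,J_1,J_2,\dots$ be i.i.d. with law $\gamma$. For $j<t$, let $G(j,t)$ be the probability that the walk $j,\ j+J_1,\ j+J_1+J_2,\dots$ visits $t$ without visiting a null in $(j,t)$. Define $\widetilde G(j,t)$ in the same way after deleting all times $i\in(j,t)$ with $p_i\le\lambda$ and closing the gaps.

**Lemma 1 (Representation).** For LF,
$$
\alpha_t=\sum_{j<t}r_jG(j,t).\tag{1}
$$
For SF and every $j<t$,
$$
\min\{\lambda,(1-\lambda)r_j\}\,\widetilde G(j,t)\le\alpha_t\le(1-\lambda)\sum_{i<t}r_i\widetilde G(i,t).\tag{2}
$$

*Proof.* Decomposing by the last step gives
$$
G(j,t)=\gamma_{t-j}+\sum_{j<i<t}\theta_iG(j,i)\gamma_{t-i},\qquad
\widetilde G(j,t)=\gamma_{c(j,t)}+\sum_{j<i<t}\theta_i\mathbb I\{p_i>\lambda\}\widetilde G(j,i)\gamma_{c(i,t)}.
$$
Both claims follow by induction on $t$. The cap in SF preserves the lower bound, because that bound is at most $\lambda$. ∎

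Reversing the steps shows that $G(j,t)$ is also the probability that the *backward walk* $t,\ t-J_1,\dots$ visits $j$ without visiting a null in $(j,t)$. Each walk has at most one first null, so
$$
\sum_{t>j:\ \theta_t=0}G(j,t)\le1,\qquad \sum_{j<t:\ j=0\text{ or }\theta_j=0}G(j,t)\le1.\tag{3}
$$
The first sum equals one if all sufficiently late times are null.

LORD++ and LP also satisfy (1) and the first inequality in (3), with $G(j,t)$ replaced by $\gamma_{t-j}$ and $\gamma_{c_0(j,t)}$ respectively. These two rules and LF are *monotone*: extra rejections never lower a later level.

Let $u_t$ be the probability that the unstopped walk from $0$ visits $t$, with $u_0=1$. For $t\ge1$,
$$
u_t\asymp\varphi(t):=\begin{cases}t^{\beta-2},&1<\beta<2,\\ 1/\log(t+1),&\beta=2,\\ 1,&\beta>2.\end{cases}\tag{4}
$$
These are the renewal theorems of Doney (1997), Erickson (1970), and Erdős et al. (1949), respectively. See also Caravenna and Doney (2019, Section 1.4).

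## 3 Failure of LF and SF under Heavy-Tailed Spending

**Theorem 1 (Complete failure).** Let $1<\beta\le2$, $0<s_0<\alpha<1$, $\lambda\in(0,1)$ and $n\ge0$. There is a stream on which both LF and SF satisfy, as $t\to\infty$,
$$
\mathrm{FDP}(t)\to1\ \text{ almost surely},\qquad \mathrm{FDR}(t)\to1,\qquad \mathrm{mFDR}(t)\to1.
$$

The stream is fixed in advance and uses two kinds of non-nulls. A *filler* has score $1$, so it is never rejected and only passes wealth along. A *probe* has score $x/N$, where $N$ is the current calibration size and $x$ is large.

A long run of fillers lowers the level below $1/(N+1)$. A probe can then be rejected only if no calibration score lies below $x/N$. Its rejection therefore certifies a gap, and it releases a reward.

The fillers after the probe spread this reward over about $kN/x$ nulls, where $k=x^{1/3}$. Each of them receives a level of order $k^2/N$. About $k$ of them fall into the gap and have $p$-values of order at most $k/N$. One true discovery thus pays for order $k$ false ones.

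Such gaps are rare, so the procedure must stay active while the calibration set grows through many scales. The infinite mean makes this possible, because almost all the old wealth jumps over each block of nulls. The proof is in Appendix A.2.

## 4 Guarantees above the Threshold

### 4.1 Upper bounds

Set $b=\beta-1$ for LF and $b=\beta$ for LORD++ and LP. For $b>1$ define
$$
\nu=1-1/b,\qquad \kappa=\min\{\nu,1/2\},\qquad \varepsilon_n=n^{-\kappa}\log^2n.
$$

**Theorem 2 (Uniform error bounds).** Consider LF with $\beta>2$, or LORD++ or LP with $\beta>1$. There is a constant $C$, depending only on $\beta$, such that for every $n\ge2$, every stream and every $T$,
$$
\mathrm{mFDR}(T)\le\alpha+C\varepsilon_n,\qquad \mathrm{FDR}(T)\le\alpha+Cn^{-\nu/(2\nu+1)}\log^2n.
$$

In these bounds, recycling costs one power of decay. Theorems 1 and 2 together show that LF is uniformly asymptotically valid if and only if $\beta>2$.

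At the default $\beta=1.6$, the worst-case mFDR is one for LF and at most $\alpha+Cn^{-3/8}\log^2n$ for LP. Like LF, LP loses no wealth at non-nulls. The next result shows that LF itself attains this bound when nulls arrive steadily at random.

**Proposition 1 (Independent labels).** Suppose the pairs $(\theta_t,X_t)$ are independent of each other and of the initial calibration set. Suppose also that all null scores have the same continuous law, and that $\Pr(\theta_t=0)\ge\pi>0$ for all $t$. Then for every $\beta>1$, $n\ge2$ and $T$, LF satisfies
$$
\mathrm{mFDR}(T)\le\alpha+C_{\beta,\pi}\,n^{-\min\{1/2,\,1-1/\beta\}}\log^2n.
$$

### 4.2 Optimality of the rate

**Theorem 3 (Matching lower bound).** Let $\beta>2$ and $0<s_0<\alpha<1/2$. There is a constant $C$ such that, for all sufficiently large $n$, some stream and some finite $T$ give LF
$$
\mathrm{mFDR}(T)\ge\alpha+n^{-\kappa}(\log n)^{-C},\qquad \kappa=\min\Big\{\frac12,\frac{\beta-2}{\beta-1}\Big\}.
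$$

There is thus a second transition at $\beta=3$, beyond which faster decay no longer improves the exponent.

**Remark 1 (The safe variant).** Lu et al. also ask whether their safe rules control the FDR. For LFS, which is LF with rewards triggered only by false rejections, Lemma 1 gives a short answer. Until the first false rejection, the levels are $s_0G(0,t)$ and are determined by the labels. By (3), they sum to at most $s_0$ over the nulls. A union bound gives $\mathrm{FDR}(t)\le\Pr(V(\infty)\ge1)\le s_0$. So LFS controls even the familywise error rate.

## 5 Concluding Remarks

The guarantees of Lu et al. for safe rules cannot be extended to LF and SF with their default spending sequence, even at the cost of a constant factor. For LF, a uniform asymptotic guarantee is recovered by taking $\beta>2$ or by pausing the clock at non-nulls.

Three questions remain. We have not treated SF for $\beta>2$. We do not know whether the FDR exponent in Theorem 2 is optimal, since Theorem 3 concerns the mFDR. Finally, our constants are not explicit, and a practical correction of the nominal level would need explicit ones.

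## Appendix A Technical Details

Positive constants $c,C$ may change from line to line. They depend only on $\alpha,s_0,\lambda,\beta$, and in Lemmas 4 and 5 and Appendix A.3 only on $\beta$.

We use a standard fact about the sequential ranks of an i.i.d. continuous sample: they are independent, uniform, and independent of the order statistics. Hence:

**(R)** The null $p$-values are i.i.d. uniform. Those before time $t$ are jointly independent of the ordered calibration scores at time $t$.

### A.1 Auxiliary lemmas

In a *frozen run*, the indicators $\delta_t$ and $\mathbb I\{p_t>\lambda\}$ at non-null times are prescribed in advance, and nulls are tested as usual. Each level is then a function of the earlier null $p$-values. The next lemma uses a standard exponential supermartingale, as in Katsevich and Ramdas (2020).

**Lemma 2 (Frozen runs).** In a frozen run of LF or SF with at most $K$ prescribed rejections, the total number $V$ of false rejections satisfies
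$$
\Pr\big(V>C(1+K+z)\big)\le e^{-z}\qquad(z\ge0).
$$

*Proof.* Let $\omega_t=1$ for LF and $\omega_t=\mathbb I\{p_t>\lambda\}/(1-\lambda)$ for SF. Lemma 1 and (3), applied after deletion in the case of SF, give
$$
\sum_{t\text{ null}}\alpha_t\omega_t\le\alpha(1+K+V).
$$
Put $\vartheta'=\vartheta/\sqrt\alpha$. By (R), the conditional expectation of $\exp(\vartheta\delta_t-\vartheta'\alpha_t\omega_t)$ at a null time is at most $\exp\{\alpha_t(e^\vartheta-1-\vartheta')\}$ for LF. For SF it is at most
$$
1+\alpha_t\Big(e^\vartheta-1-\vartheta'+\frac{\vartheta'^2}{2(1-\lambda)}\Big).
$$
Both bounds are at most one for small $\vartheta>0$. Hence $\mathbb E\exp\{\vartheta(1-\sqrt\alpha)V\}\le\exp\{\vartheta\sqrt\alpha(1+K)\}$ at every finite horizon. Apply Markov's inequality and let the horizon grow. ∎

If time $\tau$ is followed by $m$ fillers, a walk can visit one of them and then jump directly to $t$. This gives
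$$
G(\tau,t)\ge\gamma_{2m}\sum_{i=1}^m u_i\qquad(\tau+m<t\le\tau+2m+1).\tag{5}
$$

**Lemma 3 (Spreading a reward).** Let $1<\beta\le2$. For every large $m$ there is a word $B_m$ of fillers and nulls with the following properties.

1. It starts with at least $m$ fillers and contains at most $m$ nulls.
2. Its length is at most $2m$ if $\beta<2$, and at most $2m^3$ if $\beta=2$.
3. At least $m/4$ of its nulls can be marked so that, if $B_m$ directly follows time $\tau$, then $G(\tau,t)\ge c/m$ at every marked $t$. This remains true if any nulls between $\tau$ and $t$ are deleted.

*Proof.* For $\beta<2$, take $m$ fillers followed by $m$ marked nulls. The right side of (5) is of order $m^{-\beta}m^{\beta-1}=1/m$.

For $\beta=2$, put $h=\lfloor\log_2m\rfloor$ and $w=\lfloor m/h\rfloor$. Start with $m^3$ fillers and append sections $s=h+1,\dots,2h$. Section $s$ consists of $w$ repetitions of "$2^s$ fillers, then one null". Mark the nulls in repetitions with index above $w/2$. The sections up to $s$ have total length at most $3w2^s\le m^3$.

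Fix a marked $t$ in section $s$. Put $d=2^s$ and $D=\lfloor\epsilon h\rfloor d$, for a small constant $\epsilon$. The $D$ sites before $t$ lie in section $s$. They contain at most $\epsilon h$ nulls, each at distance more than $m$ from $t$. By (4), the backward walk from $t$ visits one of these nulls with probability at most $C\epsilon h/\log m\le1/2$.

By the strong Markov property, the expected number of visits to $[t-D,t]$ before meeting another null is therefore at least
$$
\tfrac12\sum_{i=0}^Du_i\ge cD/\log D\ge cd.
$$
From any such site, the next jump lands among the last $wd$ initial fillers with probability at least $wd\,\gamma_{4wd}\ge c/(wd)$. From there the walk visits $\tau$ with probability at least $c/\log m$.

These events are disjoint for different departure sites, so $G(\tau,t)\ge c/(w\log m)\ge c/m$. All the estimates survive deletion of nulls. ∎

Put $\psi_N(a)=\min\{a,\sqrt{a/(N+1)}\}$. This function is increasing, concave and subadditive in $a$.

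**Lemma 4 (Where a reward is spent).** Consider a rule from Theorem 2. Let $g_i=G(j,t_i)$, where $t_i$ is the $i$th null after $j$, and let $g_i=0$ if there is none. Uniformly over $j$ and the labels, for $m\ge1$, $0<\eta\le1$ and $N\ge2$,
$$
\sum_{i>m}g_i\le Cm^{1-b},\qquad \sum_i\min\{g_i,\eta\}\le C\eta^\nu,\qquad \sum_i\psi_N(g_i)\le CN^{-\kappa}\log N.\tag{6}
$$

*Proof.* For LORD++ and LP, the first bound follows from $g_i\le\gamma_i$.

For LF, we may assume that there are infinitely many nulls. Divide the walk into rounds, each ending when the walk first reaches or passes the next null. In each round the walk is stopped with conditional probability at least $u_*=\inf_tu_t>0$. No site is visited twice, so the overshoot $O$ beyond any given site satisfies
$$
\Pr(O\ge m)\le\sum_{d\ge1}\Pr(J\ge d+m)\le Cm^{2-\beta}=Cm^{1-b}.\tag{7}
$$
A round reaches or passes at most $1+O$ nulls. Since $\sum_l1/(2l^2)<1$, a walk that survives $m$ nulls has $1+O>m/(2l^2)$ in some round $l$. Thus
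$$
\sum_{i>m}g_i\le\sum_{l\ge1}(1-u_*)^{l-1}C\,(2l^2/m)^{b-1}\le Cm^{1-b}.
$$

The second sum in (6) is at most $m\eta+Cm^{1-b}$. Take $m=\lceil\eta^{-1/b}\rceil$.

In the third sum, the indices $i>N^{1/b}$ contribute at most $CN^{-\nu}$. By Cauchy–Schwarz, a dyadic block $m\le i<2m$ with $m\le N^{1/b}$ contributes at most $Cm^{1-b/2}N^{-1/2}\le CN^{-\kappa}$. There are $O(\log N)$ such blocks. ∎

For a null time $t$, let $q_t(a)$ be the probability that $p_t\le a$ given all earlier data. Write $N=N_t$, and let $U_{(k)}$ be the ordered calibration scores, with $U_{(0)}=0$ and $U_{(N+1)}=1$. On $[0,1]$, $q_t$ is the linear interpolation of the points $(k/(N+1),U_{(k)})$. Set
$$
\Delta_t(a)=q_t(a)-\min\{a,1\},\qquad Q_t=q_t(\alpha_t).
$$

Call the calibration size $N$ *regular* if $|\Delta_t(a)|\le C_0\psi_N(a)\log N$ for all $a\in[0,1]$. By concavity it suffices to check the grid points, where the condition reads
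$$
\big|U_{(k)}-k/(N+1)\big|\le C_0\sqrt k\,\log N/(N+1).
$$
Bernstein's inequality and a union bound show that $N\ge2$ is irregular with probability at most $N^{-4}$, for a suitable absolute constant $C_0$. The number $Z$ of irregular sizes $N\ge n$ thus satisfies $\mathbb EZ\le Cn^{-3}$.

**Lemma 5 (Total calibration error).** For a rule from Theorem 2, in an actual or frozen run, the following holds on every path. If there are at most $K$ deposits before $T$, then
$$
\sum_{t\le T,\ t\text{ null}}|\Delta_t(\alpha_t)|\le C\varepsilon_nK+Z.
$$

*Proof.* Distinct nulls see distinct calibration sizes, so irregular sizes contribute at most $Z$. At a regular size, (1) and subadditivity give
$$
|\Delta_t(\alpha_t)|\le C_0\log N_t\sum_{j<t:\,r_j>0}\psi_{N_t}(G(j,t)).
$$
Group the nulls according to $2^sn\le N_t<2^{s+1}n$. By (6), each deposit contributes at most $C\sum_{s\ge0}(2^sn)^{-\kappa}\log^2(2^{s+1}n)\le C\varepsilon_n$. ∎

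### A.2 Proof of Theorem 1

**The stream.** Fix a large integer $i_0$. For $i\ge i_0$, set
$$
n_i=2^{i^2},\qquad x_i=\log\log\log i,\qquad k_i=x_i^{1/3},\qquad y_i=x_i/n_i,\qquad m_i=\lceil k_i/y_i\rceil\le n_i.
$$
Let $F_i$ be the least integer with $\varphi(F_i)\le1/(n_i\,i\log i)$. Then $\varphi(F_i)\asymp1/(n_i\,i\log i)$.

The stream begins with $n_{i_0}-n$ nulls. Epoch $i\ge i_0$ consists of $F_i$ fillers followed by an interval $I_i$ that contains, in order:

- a probe with score $y_i$, at a time denoted by $\tau_i$;
- the word $B_{m_i}$;
- further nulls, until the calibration size is $n_{i+1}$.

The length of $I_i$ is at most $L_i$, where $L_i=3n_{i+1}$ if $\beta<2$ and $L_i=3n_{i+1}^3$ if $\beta=2$. Since $n_{i+1}=n_i^{1+o(1)}$, (4) gives
$$
F_{i-1}/F_i\to0,\qquad L_i/F_i\to0,\qquad \sum_i\varphi(F_i)/\varphi(L_i)<\infty.\tag{8}
$$

**Step 1: no filler is rejected.** A filler has $p_t\ge1-1/n_{i_0}>\lambda$. So SF neither rejects it nor deletes it in $\widetilde G$.

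For LF, suppose that no filler before the filler $t$ has been rejected. If no probe precedes $t$, then $\alpha_t\le\alpha$ by (3). Otherwise let $\tau_i$ be the latest probe.

- If $t\le\tau_i+m_i$, there are at most $3n_i$ deposits other than $\tau_i$, all at distance at least $F_i$. Hence $\alpha_t\le\alpha\{1+Cn_i\varphi(F_i)\}$.
- If $t>\tau_i+m_i$, time $0$ and the nulls contribute at most $\alpha$, by (3). Adding the probes gives $\alpha_t\le\alpha\{1+C\varphi(m_i)+Ci\varphi(F_i)\}$.

For large $i_0$, these bounds are below $1-1/n_{i_0}$. The claim follows by induction.

The remaining estimates for $G$ are unaffected by deleting nulls and probes. By (2), they apply to SF as well.

**Step 2: the initial wealth reaches every probe.** Let $f$ be the first filler. By (8), $\tau_i-f\le2F_i$ when $i_0$ is large. So the unstopped walk from $f$ visits $\tau_i$ with probability at least $c\varphi(F_i)$.

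For $l<i$, consider the $2L_l$ sites starting at $\tau_l$. The walk visits at most $CL_l\varphi(F_l)$ of them in expectation. Given that it enters $I_l$, this expectation is at least $\sum_{s=0}^{L_l}u_s\ge cL_l\varphi(L_l)$. It therefore enters $I_l$ with probability at most $C\varphi(F_l)/\varphi(L_l)$.

After entering $I_l$, the walk visits $\tau_i$ with probability at most $C\varphi(F_i)$. Consequently,
$$
G(f,\tau_i)\ge\varphi(F_i)\Big(c-C\sum_{l\ge i_0}\frac{\varphi(F_l)}{\varphi(L_l)}\Big)\ge\frac c2\,\varphi(F_i)
$$
for large $i_0$. We now fix $i_0$. Since $G(0,\tau_i)\ge\gamma_fG(f,\tau_i)$, there is $c_1\in(0,1)$ such that, on every path,
$$
(n_i+1)\alpha_{\tau_i}\ge c_1/(i\log i)\qquad(i\ge i_0).
$$

**Step 3: infinitely many probes are rejected.** Let $A_i$ be the event that all calibration scores at time $\tau_i$ exceed $y_i$. On $A_i$ we have $p_{\tau_i}=\xi_{\tau_i}/(n_i+1)$.

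For $i>i_0$, let $A_i'$ be the event that all scores added in epoch $i-1$ exceed $y_i$ and that $\xi_{\tau_i}\le c_1/(i\log i)$. These events are independent, and
$$
\Pr(A_i')\ge\frac{c_1(1-y_i)^{n_i}}{i\log i}\ge\frac{c\,c_1}{i\log i\,\log\log i}.
$$
The series diverges, so infinitely many $A_i'$ occur. The probability that an older score is at most $y_i$ is bounded by $n_{i-1}y_i$, which is summable. Almost surely, therefore, $A_i\cap A_i'$ occurs infinitely often. By Step 2, the probe is rejected each time.

**Step 4: a rejected probe certifies a gap.** By Step 1, the run before $\tau_i$ coincides with one of at most $4^i$ frozen runs, each with at most $i$ prescribed rejections. Lemma 2 with $z=2i$ gives
$$
\Pr\big(R(\tau_i-1)>Ci\big)\le4^ie^{-2i}.
$$
Outside this event, $\alpha_{\tau_i}\le Ci\varphi(F_i)\le1/(n_i+1)$ for large $i$.

Hence $D_i=\{\alpha_{\tau_i}>1/(n_i+1)\}$ has exponentially small probability. On $D_i^c$, rejection of the probe implies $A_i$ almost surely.

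**Step 5: each gap produces many false rejections.** Let $E_i$ be the event that at most $2k_i$ nulls of $B_{m_i}$, and at least $k_i/8$ of its marked nulls, have scores at most $y_i$. The two counts are binomial, with means at most $k_i+y_i$ and at least $k_i/4$ respectively. Thus $\Pr(E_i)\to1$. Moreover, $E_i$ is independent of the data up to $\tau_i$.

Suppose that probe $i$ is rejected and that $A_i\cap E_i$ occurs. A marked null with score at most $y_i$ has $p_t\le2k_i/n_i$. By Lemmas 1 and 3, its level is at least $c/m_i\ge ck_i^2/n_i$. For large $i$, all these nulls are rejected, so the epoch contains at least $k_i/8$ false rejections.

The number $S(t)$ of true rejections counts the rejected probes, and it tends to infinity almost surely. By the martingale strong law,
$$
\sum_{i\le I}\delta_{\tau_i}\big(\mathbb I_{E_i}-\Pr(E_i)\big)=o\Big(\sum_{i\le I}\delta_{\tau_i}\Big)\quad\text{almost surely}.
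$$
Only finitely many $D_i$ occur, $k_i\to\infty$, and at most one epoch is incomplete at time $t$. Hence $V(t)/S(t)\to\infty$ and $\mathrm{FDP}(t)\to1$ almost surely. Bounded convergence gives $\mathrm{FDR}(t)\to1$.

Finally, for large $i$ the expected number of false rejections in epoch $i$ is at least $(k_i/16)\{\mathbb E\delta_{\tau_i}-\Pr(D_i)\}$. We have $\sum_i\mathbb E\delta_{\tau_i}=\infty$ and $\sum_ik_i\Pr(D_i)<\infty$. So $\mathbb EV(t)/\mathbb ES(t)\to\infty$, and $\mathrm{mFDR}(t)\to1$. ∎

### A.3 Proof of Theorem 2

Fix $T$, and write $V=V(T)$, $R=R(T)$ and $\rho=1\vee R$. Sums over $t$ run over the nulls up to $T$. By (1), (3) and Lemma 5,
$$
\sum_tQ_t\le(\alpha+C\varepsilon_n)\rho+Z.\tag{9}
$$
Since $\mathbb EV=\mathbb E\sum_tQ_t$, this proves the mFDR bound.

For the FDR we may assume that $n$ is large. Put
$$
M=V-\sum_tQ_t,\qquad \langle r\rangle=\min\{1\vee r,n\},\qquad h(r)=1/\langle r\rangle-1/n.
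$$
Then $1/\rho=1/(\rho\vee n)+h(R)$, so (9) gives
$$
\mathrm{FDR}(T)\le\alpha+C\varepsilon_n+\mathbb E\frac{M}{\rho\vee n}+\mathbb E[Mh(R)].\tag{10}
$$

**Step 1: many rejections.** Let $x=n^{-1/2}$ and $Y=V\log(1+x)-x\sum_tQ_t$. Iterated conditioning gives $\mathbb Ee^Y\le1$, so $\mathbb EY_+\le1$. Also $M\le Y_+/x+xV/2$. Therefore $\mathbb E[M/(\rho\vee n)]\le2n^{-1/2}$.

**Step 2: resampling one null.** We adapt the leave-one-out argument of Javanmard and Montanari (2018). The new difficulty is that changing one score also changes later $p$-values.

For a null $t$, replace $(X_t,\xi_t)$ by an independent copy and mark the resulting run with primes. Then
$$
\mathbb E[(\delta_t-Q_t)h(R)]=\mathbb E\big[\delta_t'\{h(R')-h(R)\}\big].
$$
Fix $\eta\in(0,1/2)$. Let $R^-$ be the number of rejections up to $T$ when every $p_s$ in the original run is increased by $\mathbb I\{\eta<X_s\le1-\eta\}/(N_s+1)$. By monotonicity,
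$$
\Lambda:=1-\langle R^-\rangle/\langle R\rangle\in[0,1].
$$

Suppose that $\delta_t'=1$, $X_t'\ge\eta$ and $X_t\le1-\eta$. Resampling leaves earlier $p$-values unchanged. It raises a later $p_s$ by at most $\mathbb I\{X_t'<X_s\le X_t\}/(N_s+1)$. Monotonicity thus gives $R'\ge R^-$.

Let $w_t=\mathbb I\{R(t-1)<n\}/(1+R(t-1))$. Since $R'\ge R(t-1)+1$ whenever $\delta'_t=1$, we obtain
$$
\delta_t'\{h(R')-h(R)\}\le\delta_t'w_t\big(\mathbb I\{X_t'<\eta\}+\mathbb I\{X_t>1-\eta\}+\Lambda\big).
$$
Take expectations, use $\eta Q_t\le\min\{Q_t,\eta\}$, and sum over $t$:
$$
\mathbb E[Mh(R)]\le2\,\mathbb E\sum_tw_t\min\{Q_t,\eta\}+\mathbb E\Big[\Lambda\sum_tw_tQ_t\Big].
$$

Group the times according to $2^l\le1+R(t-1)<2^{l+1}$. The levels in group $l$ involve at most $2^{l+1}$ deposits. Lemmas 4 and 5 then give, on every path and for every $\eta\in(0,1]$,
$$
\sum_tw_t\min\{Q_t,\eta\}\le C(\eta^\nu+\varepsilon_n)\log n+2Z.
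$$
Applying this with the given $\eta$, and again with $\eta=1$, yields
$$
\mathbb E[Mh(R)]\le C(\eta^\nu+\varepsilon_n+\mathbb E\Lambda)\log n.\tag{11}
$$

**Step 3: bounding $\mathbb E\Lambda$.** Choose uniformly one of the initial calibration scores in $(1-\eta,1)$ and replace it by a fresh uniform point in $(0,\eta)$. Do nothing if there is no such score, an event of probability $(1-\eta)^n\le(n\eta)^{-1/2}$.

Let $R^\flat$ be the resulting number of rejections. When a score is moved, every $p$-value rises by at least the amount used to define $R^-$. In that case $R^\flat\le R^-$.

Condition on which initial scores lie in the two end intervals, and on the values of the others. If there are $j$ of the former, the number in $(0,\eta)$ is $\mathrm{Bin}(j,1/2)$. Given that number, the configuration is uniform both before and after the move.

A unit shift changes this binomial law in total variation by its largest atom, which is at most $(j+1)^{-1/2}$. Averaging over $j\sim\mathrm{Bin}(n,2\eta)$ bounds the total variation distance between the two initial samples by $(2n\eta)^{-1/2}$. Since $1-x\le-\log x$ and $0\le\log\langle r\rangle\le\log n$,
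$$
\mathbb E\Lambda\le\mathbb E\log\langle R\rangle-\mathbb E\log\langle R^-\rangle\le2(n\eta)^{-1/2}\log n.
$$
Take $\eta=n^{-1/(2\nu+1)}$ in (11) and substitute into (10). Because $\nu/(2\nu+1)<\kappa$, the stated bound follows. ∎

### A.4 Proof of Proposition 1

Average over the labels. The walk from $j$ is stopped at each step with conditional probability at least $\pi$. The number of nulls it passes is at most the distance it travels. As in Lemma 4,
$$
\sum_{i>m}\mathbb Eg_i\le\sum_{l\ge1}(1-\pi)^{l-1}\Pr\big(J>m/(2l^2)\big)\le C_{\beta,\pi}m^{1-\beta}.
$$
By Jensen's inequality, the last bound in (6) therefore holds in expectation with $b=\beta$.

The sequence $(g_i)$ depends only on labels after $j$, so it is independent of $\{r_j>0\}$. Taking expectations in the proof of Lemma 5 gives
$$
\mathbb E\sum_{t\le T,\ t\text{ null}}|\Delta_t(\alpha_t)|\le C_{\beta,\pi}\,\varepsilon_n\,\mathbb E[1+R(T)]+\mathbb EZ,
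$$
where $\varepsilon_n$ is computed with $b=\beta$. Conclude as in (9). ∎

### A.5 Proof of Theorem 3

Here $b=\beta-1>1$, and all asymptotics are as $n\to\infty$.

**The stream.** Put $A=9+3b$ and
$$
m=\begin{cases}\lceil\log^An\rceil,&b\ge2,\\ \lfloor n^{1/b}/\log^An\rfloor,&b<2,\end{cases}\qquad m_0=2m\lceil\log n\rceil^3,\qquad S=\lfloor n/m\rfloor.
$$
The stream consists of:

- $m_0$ fillers, $m_0$ nulls, and a non-null *gate* at time $\tau$ with score $a_0=s_0G(0,\tau)$;
- $S$ blocks, each made of $m$ fillers, $m$ nulls, and a non-null *link* with score $a_1/2$, where $a_1=(\alpha-s_0)\gamma_{2m}\sum_{i=1}^mu_i$;
- nulls forever after.

By (4), $a_1\asymp m^{-b}$. Also $a_0\asymp m_0^{-b}$: the lower bound is (5), and the upper bound holds because the backward walk from $\tau$ must first jump over $m_0$ nulls. Hence $a_0/a_1\to0$ and $na_0\ge c\log^9n$. Up to the last link, $n\le N_t\le3n$.

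Let $H$ be the event that the gate is rejected. We compare the actual run with two frozen runs in which no filler is rejected. In the *on-run*, the gate and all links are rejected. In the *off-run*, none of them is. We mark their quantities with superscripts.

**Step 1: reduction to the calibration error.** Suppose no filler has yet been rejected. By (3), time $0$ and the nulls contribute at most $\alpha$ to any level.

After visiting a link or the gate, the backward walk survives its next jump with probability at most $\Pr(J>m)=o(1)$. So these sites contribute at most $\alpha(1+o(1))$.

For large $n$, all levels in the three runs are therefore at most $\bar a=\alpha+1/2<1$. By induction, no filler is rejected in the actual run.

Write $V,R$ for the totals over the infinite stream, and put $D=\sum_{t\text{ null}}\Delta_t(\alpha_t)$. Monotonicity and Lemma 2 give
$$
V\le V^{\rm on},\qquad V^{\rm off}\le V^{\rm on},\qquad \mathbb E(V^{\rm on})^2\le CS^2,\qquad \mathbb EV^{\rm off}\le C.
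$$
In particular, $\mathbb E[1\vee R]\le CS$. The stream ends in nulls, so all wealth is eventually spent:
$$
\sum_{t\text{ null}}\alpha_t=\sum_jr_j\ge\alpha(1\vee R)-\alpha.
$$
Consequently,
$$
\mathbb EV-\alpha\,\mathbb E[1\vee R]\ge\mathbb ED-\alpha.\tag{12}
$$

**Step 2: the gate determines all links.** We show that, outside an event $\mathcal B$ with
$$
\Pr(\mathcal B)\le Cm^{1-b}\log^4n,\tag{13}
$$
the actual run equals the on-run on $H$ and the off-run on $H^c$.

Include $\{Z>0\}$ in $\mathcal B$. On $\{Z=0\}$, every link has its $p$-value in $[a_1/4,a_1]$, because $na_1/\log^2n\to\infty$. By (5), rejecting the gate or a link gives the next link a level of at least $a_1$. This proves the claim on $H$.

For the off-run, let $\ell=\lceil\log^2n\rceil$. Lemma 2 gives $\Pr(V^{\rm off}>\ell)\le e^{-c\ell}$. Suppose that $V^{\rm off}\le\ell$ and that some false rejection occurs after the $(m_0/2)$th null. Then one of the first $\ell$ waiting times between false rejections, counted in nulls from time $0$, is finite and exceeds $m_0/(2\ell)\ge m$.

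Given the history at the start of such a wait, the levels are deterministic until it ends. They involve at most $\ell$ deposits. By (R) and Lemma 4, the conditional probability that the wait is finite and exceeds $m$ is at most $C\ell m^{1-b}$. Including these exceptional events in $\mathcal B$ gives (13).

Outside $\mathcal B$, the off-run has at most $\ell+1$ deposits, none later than the $(m_0/2)$th null. To reach one of them, the backward walk from a link must jump over $m_0/2$ consecutive nulls. Either its first jump does so, or its first jump exceeds $m$ and a later one does. By (7), the off-run level at every link is at most
$$
C\ell\big(m_0^{-b}+m^{-b}m_0^{1-b}\big)=o(a_1).
$$
This proves the claim on $H^c$.

Now apply Lemma 5 to the three runs, and use Cauchy–Schwarz on $\mathcal B$. The off-run and the nulls before $\tau$ contribute $O(\varepsilon_n)$ in expectation. Hence
$$
\mathbb ED\ge\sum_{t>\tau,\ t\text{ null}}\mathbb E\big[\mathbb I_H\Delta_t(\alpha_t^{\rm on})\big]-C\varepsilon_n\big(1+Sm^{(1-b)/2}\log^2n\big).\tag{14}
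$$

**Step 3: every term in the sum is nonnegative.** For $t\ge\tau$, let $\mathcal H_t$ be generated by $\xi_\tau$ and the null $p$-values before $t$. Define
$$
K=\lfloor\alpha_\tau(N_\tau+1)-\xi_\tau\rfloor+1\in\{0,\dots,N_\tau\},
$$
which is $\mathcal H_\tau$-measurable. If $K=0$, the gate is not rejected and there is no contribution.

If $K\ge1$, let $W$ be the $K$th smallest calibration score at time $\tau$. Then $H=\{W\ge a_0\}$. The rank $K_t$ of $W$ at time $t$ is determined by $K$ and the subsequent sequential ranks. So $\pi_t=K_t/(N_t+1)$ is $\mathcal H_t$-measurable, as is $\alpha_t^{\rm on}$.

By (R), given $\mathcal H_t$ the ordered calibration scores are standard uniform order statistics, and $\mathbb E[W\mid\mathcal H_t]=\pi_t$. Given $W$ as well, the others are uniform order statistics on $[0,W]$ and $[W,1]$. For $a\in[0,1]$, it follows that
$$
\mathbb E[\Delta_t(a)\mid\mathcal H_t,W]=(W-\pi_t)\min\Big\{\frac a{\pi_t},\frac{1-a}{1-\pi_t}\Big\}.
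$$
Put $\chi_t=\mathbb E[\mathbb I_H(W-\pi_t)\mid\mathcal H_t]$. This is the conditional covariance of two increasing functions of $W$, so $0\le\chi_t\le1$. Therefore
$$
\mathbb E\big[\mathbb I_H\Delta_t(\alpha_t^{\rm on})\big]=\mathbb E\Big[\chi_t\min\Big\{\frac{\alpha_t^{\rm on}}{\pi_t},\frac{1-\alpha_t^{\rm on}}{1-\pi_t}\Big\}\Big]\ge0.\tag{15}
$$

**Step 4: the nulls in the blocks give a definite gain.** Let $t$ be one of these $Sm$ nulls. By (5) and Step 1, $a_1\le\alpha_t^{\rm on}\le\bar a$.

Let $E$ be the event that nothing is rejected before $\tau$. By (3) and a union bound, $\Pr(E)\ge1-s_0\ge1/2$. On $E$ we have $\alpha_\tau=a_0$, so $|\pi_\tau-a_0|\le1/(N_\tau+1)$.

On $E\cap\{Z=0\}$, regularity gives $W\le2a_0$. Since $q_t(\pi_t)=W$, it also gives $\pi_t\le a_1$. Thus (15) is at least
$$
(1-\bar a)\big\{\mathbb E[\mathbb I_E\chi_t]-\Pr(Z>0)\big\}.
$$

Given all data up to $\tau$, the increment $K_t-K$ is $\mathrm{Bin}(N_t-N_\tau,W)$. Hence
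$$
\mathbb E[\mathbb I_E\chi_t]=\frac{N_\tau+1}{N_t+1}\,\mathbb E\big[\mathbb I_{E\cap H}(W-\pi_\tau)\big].
$$
On $E$ we have $\mathbb I_H(W-\pi_\tau)\ge(W-\pi_\tau)_+-1/(N_\tau+1)$.

Given $\mathcal H_\tau$, $W$ has the law $\mathrm{Beta}(K,N_\tau+1-K)$, where on $E$ we have $K\asymp na_0\to\infty$ and $K/n\to0$. Asymptotic normality and Fatou's lemma give
$$
\mathbb E[(W-\pi_\tau)_+\mid\mathcal H_\tau]\ge c\sqrt{a_0/n}\quad\text{on }E.
$$
This dominates both $1/n$ and $\Pr(Z>0)$. Each of these $Sm$ terms in (14) is therefore at least $c\sqrt{a_0/n}$.

**Step 5: conclusion.** The total gain is at least a constant times $Sm\sqrt{a_0/n}\asymp\sqrt{na_0}$, which tends to infinity. The ratio of the error term containing $S$ in (14) to this gain is at most
$$
C\varepsilon_n\sqrt{n/m}\,(\log n)^{2+3b/2}.
$$
This is $O((\log n)^{-1/2})$ when $b\ge2$, and polynomially small when $b<2$. Combining (12), (14) and monotone convergence gives
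$$
\lim_{T\to\infty}\mathrm{mFDR}(T)-\alpha\ge c\,m\sqrt{a_0/n}\ge c\,m^{1-b/2}n^{-1/2}(\log n)^{-3b/2}.
$$
For both choices of $m$, the right side exceeds $n^{-\kappa}(\log n)^{-C}$ for a suitable $C$. A sufficiently large finite $T$ completes the proof. ∎

## References

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics* 51.

Caravenna, F. and Doney, R. (2019). Local large deviations and the strong renewal theorem. *Electronic Journal of Probability* 24. arXiv:1612.07635.

Doney, R. A. (1997). One-sided local large deviation and renewal theorems in the case of infinite mean. *Probability Theory and Related Fields* 107.

Erdős, P., Feller, W. and Pollard, H. (1949). A property of power series with positive coefficients. *Bulletin of the American Mathematical Society* 55.

Erickson, K. B. (1970). Strong renewal theorems with infinite mean. *Transactions of the American Mathematical Society* 151.

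Fisher, A. (2021). Online false discovery rate control for LORD & SAFFRON under positive, local dependence. arXiv:2110.08161.

Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B* 70.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.

Hultberg, B., Zachariah, D. and Ribeiro, A. H. (2026). Anytime-valid conformal risk control. arXiv:2602.04364.

Humbert, P., Gazin, U., Heller, R. and Roquain, E. (2025). Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.

Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Annals of Statistics* 46.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics* 48.

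Lim, R. (2026). Almost controlled: the FDR of Benjamini–Hochberg on weighted conformal p-values. arXiv:2611.21509.

Lu, L., Huo, Y., Ren, H., Wang, Z. and Zou, C. (2025). Feedback-enhanced online multiple testing with applications to conformal selection. arXiv:2509.03297, revised version.

Ramdas, A., Yang, F., Wainwright, M. J. and Jordan, M. I. (2017). Online control of the false discovery rate with decaying memory. *NeurIPS*.

Ramdas, A., Zrnic, T., Wainwright, M. J. and Jordan, M. I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*.

Robbins, H. and Siegmund, D. (1972). On the law of the iterated logarithm for maxima and minima. *Proceedings of the Sixth Berkeley Symposium* 3.

Vovk, V., Nouretdinov, I. and Gammerman, A. (2003). Testing exchangeability on-line. *ICML*.

Zrnic, T., Ramdas, A. and Jordan, M. I. (2021). Asynchronous online testing of multiple hypotheses. *Journal of Machine Learning Research* 22.
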